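\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hf}{\hfill$\Box$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\begin{center}\Large{\bf Exactness of the Dual Linear Programming Estimate for Nonexpansive Control Systems: Analytic versus Smooth Dynamics}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} The Ces\`aro and Abel limits of the optimal values of a control problem are bounded below by the value of a dual linear program with $C^1$ test functions. We ask whether this bound is exact for nonexpansive systems, whose limit values are in general not differentiable. Suppose that the system has a compact invariant set and that, near this set, it is nonexpansive in the Euclidean norm for each fixed control value. We prove that, if the dynamics is jointly real analytic in the state and the control, then the bound is exact for every continuous cost and every initial condition in the set. This is false for $C^\infty$ dynamics, even with a single additive input. In the analytic case, test functions with Lipschitz gradients always suffice, while $C^2$ test functions may not.

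\section{Introduction}

In this paper, we study the lower estimate that infinite dimensional linear programming (IDLP) gives for the Ces\`aro and Abel limits of optimal values. We ask whether it is exact for nonexpansive systems, a basic class in which these limits exist and may depend on the initial condition. We consider systems that are nonexpansive in the Euclidean norm, for each fixed control value, near a compact invariant set. The answer is positive if the dynamics is real analytic, and it can be negative if the dynamics is of class $C^\infty$.

The IDLP problem in question and its dual were introduced by Borkar and Gaitsgory \cite{BG}. Gaitsgory and Shvartsman \cite{GS} extended the resulting estimates to state constrained systems. They also proved that each limit equals the dual value if it exists and is continuously differentiable (\cite{GS}, Theorem 3.10). The equality is known as well in the absence of a duality gap, for instance for systems that are controllable in bounded time on the level sets of $C^1$ first integrals (\cite{BG}, Section 4). In discrete time, continuity of the limit is enough (\cite{BGS}, Theorem 4.2), and the authors of \cite{BGS} ask for conditions less restrictive than differentiability in continuous time. The condition we give involves only the dynamics.

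The existence of the Ces\`aro limit for nonexpansive systems is due to Quincampoix and Renault \cite{QR}. Uniform limits were represented in \cite{BQR} as suprema of certain continuous functions that do not decrease along trajectories (see also \cite{GS2}). The difficulty is to replace such a function by a $C^1$ function with the same property. The smoothing used in \cite{BG,GS} lets the function decrease at a small rate, and this error is not negligible on an infinite horizon. In fact, nonstrict Lyapunov functions cannot always be smoothed \cite{BS,FP,MCS}.

Our tool is the Lasry--Lions regularization \cite{LL}, a version of which was used by Bernard \cite{B} to construct $C^{1,1}$ critical subsolutions for Tonelli Hamiltonians. We show that, for the analytic systems described above, it preserves monotonicity along trajectories without any error, provided that the ratio of its two parameters is small enough.

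Consider the control system
\begin{equation}\label{sys}
y'(t)=f(y(t),u(t)),\qquad u(t)\in U,\qquad y(0)=y_0\in Y.
\end{equation}
Here $U\subset\R^l$ and $Y\subset\R^m$ are nonempty compact sets, and $f:\R^m\times U\to\R^m$ is continuous and locally Lipschitz in $y$ uniformly in $u$. The set $Y$ will always be invariant, that is, no measurable control takes a trajectory out of it. Given a continuous cost $k:Y\times U\to\R$, let
$$
V_T(y_0):=\inf_{u(\cdot)}\frac1T\int_0^Tk(y(t),u(t))\,dt,\qquad
h_\lambda(y_0):=\inf_{u(\cdot)}\lambda\int_0^\infty e^{-\lambda t}k(y(t),u(t))\,dt.
$$
The Ces\`aro and Abel limits are $V:=\lim_{T\to\infty}V_T$ and $h:=\lim_{\lambda\downarrow0}h_\lambda$.

Section 2 recalls the IDLP problems. In Section 3, we prove the exactness theorem and deduce descriptions of the limit set of occupational measures and of the closure of the reachable set. In Section 4, we show that analyticity cannot be weakened to infinite differentiability and that the test functions cannot be required to be of class $C^2$. Section 5 contains two elementary examples.

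\section{The IDLP Problems and Known Estimates}

We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and scalar product, $e_1,e_2,\dots$ for the standard basis, and we treat gradients as rows. The spaces $C^1$, $C^{1,1}$ (Lipschitz gradient) and $C^2$ consist of functions on $\R^m$. For a compact set $X$, $\mathcal P(X)$ is the space of probability measures on $X$, with a metric that induces weak$^*$ convergence.

A control $u(\cdot)$ generates an occupational measure and a discounted occupational measure on $Y\times U$. These are the images under $t\mapsto(y(t),u(t))$ of $T^{-1}dt$ on $[0,T]$ and of $\lambda e^{-\lambda t}dt$ on $[0,\infty)$. The sets of all such measures are denoted by $\Gamma_T(y_0)$ and $\Theta^\lambda(y_0)$. The infima of $\int k\,d\gamma$ over them are $V_T(y_0)$ and $h_\lambda(y_0)$. Let
$$
W:=\Big\{\gamma\in\mathcal P(Y\times U)\ \Big|\ \int\nabla\phi(y)f(y,u)\,d\gamma=0\ \ \forall\phi\in C^1\Big\}.
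$$
The primal value $k^*(y_0)$ is the infimum of $\int k\,d\gamma$ over those $\gamma\in W$ for which some finite nonnegative measure $\xi$ on $Y\times U$ satisfies
\begin{equation}\label{primal}
\int(\phi(y)-\phi(y_0))\,d\gamma=\int\nabla\phi(y)f(y,u)\,d\xi\qquad\forall\phi\in C^1.
\end{equation}
A triplet $(\mu,\psi,\eta)\in\R\times C^1\times C^1$ is called {\em feasible at $y_0$} if
\begin{align}
k(y,u)+\psi(y_0)-\psi(y)+\nabla\eta(y)f(y,u)&\ge\mu&&\forall(y,u)\in Y\times U,\label{d1}\\
\nabla\psi(y)f(y,u)&\ge0&&\forall(y,u)\in Y\times U.\label{d2}
\end{align}
The dual value $d^*(y_0)$ is the supremum of $\mu$ over these triplets. Integration of \eqref{d1} along trajectories gives the following estimates.

\begin{Proposition}\label{lower} {\rm(\cite{GS}, Proposition 3.1)} For every $y_0\in Y$,
$$
d^*(y_0)\le\liminf_{T\to\infty}V_T(y_0),\qquad d^*(y_0)\le\liminf_{\lambda\downarrow0}h_\lambda(y_0).
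$$
\end{Proposition}

Under further assumptions, the upper limits do not exceed $k^*(y_0)$ (\cite{GS}, Theorem 3.3). We will not need this.

The choice $\psi=\eta=0$ shows that $d^*(y_0)\ge\min k$. Also, by \eqref{d1}, for every feasible triplet and every $(\bar y,\bar u)\in Y\times U$,
\begin{equation}\label{rest}
f(\bar y,\bar u)=0,\quad\psi(\bar y)\ge\psi(y_0)\qquad\Longrightarrow\qquad\mu\le k(\bar y,\bar u).
\end{equation}

\section{Exactness of the Dual Estimate}

Denote
$$
D_u(a,b):=-\la f(a,u)-f(b,u),\,a-b\ra.
$$
Our assumptions are as follows.

(A1) The set $Y$ is invariant.

(A2) There is an open set $O\supset Y$ such that $D_u(a,b)\ge0$ for all $a,b\in O$ and $u\in U$.

(A3) On $O\times U$, the function $f$ coincides with a real analytic function defined on an open subset of $\R^m\times\R^l$.

\begin{Remark}{\rm
The inequality in (A2) is the nonexpansivity condition
\begin{equation}\label{QRc}
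\sup_{u\in U}\inf_{v\in U}\la f(a,u)-f(b,v),\,a-b\ra\le0
\end{equation}
of \cite{QR} with the choice $v=u$. The two are equivalent if the control enters additively. Assumption (A3) covers control-affine systems with analytic vector fields and switching among finitely many analytic vector fields. For instance, (A2) and (A3) hold for $f(y,u)=-\nabla P(y)^T+\sum_iu_iA_iy+Bu$ if $P$ is convex and analytic and the matrices $A_i$ are skew-symmetric. We assume no controllability, and no convexity of $Y$ or $f(y,U)$.
}\end{Remark}

\begin{Theorem}\label{main}
Let {\rm(A1)--(A3)} hold. Then, for every continuous cost $k$,

{\rm(a)} $\displaystyle\lim_{T\to\infty}V_T(y_0)=\lim_{\lambda\downarrow0}h_\lambda(y_0)=d^*(y_0)$, uniformly in $y_0\in Y$;

{\rm(b)} for every $\ve>0$ there are $\psi,\eta\in C^{1,1}$ such that $(d^*(y_0)-\ve,\psi,\eta)$ is feasible at every $y_0\in Y$.
\end{Theorem}

The proof rests on three auxiliary results. Analyticity is used only in the first of them. For gradients of convex functions, inequalities of the type \eqref{three} are familiar from the geometry of the Monge--Amp\`ere equation \cite{AFT}. The use of the ideal of Taylor coefficients to obtain uniformity in parameters goes back to Bautin (see \cite{FY}).

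\begin{Lemma}\label{L3}
Under {\rm(A2)} and {\rm(A3)}, there are $C\ge1$ and $\delta>0$ such that
\begin{equation}\label{three}
D_u(a,b)\le C\big(D_u(y,a)+D_u(y,b)\big)
\end{equation}
for all $u\in U$ and all $y,a,b\in Y$ with $|a-y|\le\delta$, $|b-y|\le\delta$.
\end{Lemma}

{\bf Proof.} If this is not so, there are $u_n\to u_*$ in $U$ and $y_n,a_n,b_n\to y_*$ in $Y$ such that
\begin{equation}\label{bad}
D_{u_n}(a_n,b_n)>n\big(D_{u_n}(y_n,a_n)+D_{u_n}(y_n,b_n)\big)\ge0.
\end{equation}
We will rescale $f$ on these triangles, obtain a nonzero planar vector field in the limit, and then show that this field must vanish.

{\em Step 1: a nonzero limit.} Let $\zeta=(y,u,P)$, where $P$ is an $m\times2$ matrix, and let $\zeta_*=(y_*,u_*,0)$. Using the analytic extension of $f$, define for $s\in\R^2$
$$
H(\zeta,s):=P^T\big(f(y+Ps,u)-f(y,u)\big)-\tfrac12P^T\big(f_y(y,u)-f_y(y,u)^T\big)Ps.
$$
This function is analytic near $(\zeta_*,0)$. It vanishes at $s=0$, and its Jacobian matrix in $s$ is symmetric there.

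The ring of convergent real power series in $(\zeta-\zeta_*,s)$ is a Noetherian local ring. By Krull's theorem, each of its ideals satisfies $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal (see \cite{ZS}). Expand both components of $H$ in powers of $s$, and let $I$ be generated by all the coefficients, which are functions of $\zeta$. Finitely many of these coefficients, say $c_1,\dots,c_N$, generate $I$. Each component of $H$ belongs to $I+\mathfrak m^j$ for all $j$, and hence to $I$. Thus, for some $r>0$,
\begin{equation}\label{ideal}
H(\zeta,s)=\sum_{i=1}^Nc_i(\zeta)R_i(\zeta,s)\qquad\hbox{for }|\zeta-\zeta_*|<2r,\ |s|<2r,
\end{equation}
where the $R_i$ are analytic $\R^2$-valued functions on this set.

Let $P_n$ have the columns $(a_n-y_n)/r$ and $(b_n-y_n)/r$. Then $\zeta_n:=(y_n,u_n,P_n)\to\zeta_*$. For large $n$ and all $s,s'$ in the disc $\Delta:=\{|s|<2r\}$,
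\begin{equation}\label{HD}
-\la H(\zeta_n,s)-H(\zeta_n,s'),\,s-s'\ra=D_{u_n}(y_n+P_ns,\,y_n+P_ns')\ge0.
\end{equation}
By \eqref{bad}, this quantity is positive for $s=re_1$, $s'=re_2$. Hence $M_n:=\max_i|c_i(\zeta_n)|>0$. Passing to a subsequence, assume that $c_i(\zeta_n)/M_n\to\bar c_i$ for all $i$. By \eqref{ideal}, the functions $H(\zeta_n,\cdot)/M_n$ converge with all derivatives, locally uniformly on $\Delta$, to the analytic function $Z:=\sum_i\bar c_iR_i(\zeta_*,\cdot)$. Each $\bar c_i$ is therefore a Taylor coefficient of a component of $Z$. Since $\max_i|\bar c_i|=1$, we have $Z\not\equiv0$.

Moreover, $Z(0)=0$ and $Z'(0)$ is symmetric. Dividing \eqref{HD} and \eqref{bad} by $M_n$, and noting that $D_{u_n}(a_n,b_n)/M_n$ is bounded, we obtain
\begin{equation}\label{Z}
\la Z(s)-Z(s'),s-s'\ra\le0\quad\forall s,s'\in\Delta,\qquad Z_1(re_1)=Z_2(re_2)=0.
\end{equation}

{\em Step 2: the limit vanishes.} By \eqref{Z}, the matrix $S:=-\frac12(Z'+Z'^T)$ is positive semidefinite on $\Delta$, and the integral of $S_{11}$ over the segment $[0,re_1]$ is zero. Hence $S_{11}=0$ on this segment, and $S_{12}=0$ there by semidefiniteness. The points of the segment are interior minima of $S_{11}$, so $\partial_2S_{11}=0$ there as well. Consequently,
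$$
\partial_1Z_1=0,\qquad\partial_1^2Z_2=\partial_2S_{11}-2\partial_1S_{12}=0\qquad\hbox{on }[0,re_1].
$$
The same holds on $[0,re_2]$ with the indices interchanged. In particular $S(0)=0$, and so $Z'(0)=0$ by symmetry. It follows that $Z=0$ on both segments.

Let $s$ be an interior point of the triangle with vertices $s^0=0$, $s^1=re_1$, $s^2=re_2$. By \eqref{Z}, $\la Z(s),s-s^j\ra\le0$ for $j=0,1,2$. The vectors $s-s^j$ span $\R^2$, and a combination of them with positive coefficients is zero. Therefore $Z(s)=0$. Being analytic, $Z$ vanishes on $\Delta$, which contradicts Step 1.\hf

\bigskip

Let $\Phi^u_\tau$ be the flow of $f(\cdot,u)$ for a constant $u\in U$. Given $\ell\in C(Y\times U)$, we call $v\in C(Y)$ {\em $\ell$-monotone} if, for every $u\in U$,
$$
v(\Phi^u_\tau y)-v(y)\ge-\tau\ell(y,u)-o(\tau)\qquad\hbox{as }\tau\downarrow0,\hbox{ uniformly in }y\in Y.
$$
A continuous function that does not decrease along trajectories is $0$-monotone.

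\begin{Proposition}\label{smooth}
Assume {\rm(A1), (A2)} and the conclusion of Lemma \ref{L3}. If $v$ is $\ell$-monotone, then for every $\ve>0$ there is $\tilde v\in C^{1,1}$ such that, for all $(y,u)\in Y\times U$,
$$
|\tilde v(y)-v(y)|\le\ve,\qquad
\nabla\tilde v(y)f(y,u)\ge-\max\{\ell(a,u)\,|\ a\in Y,\ |a-y|\le\ve\}.
$$
In particular, every $0$-monotone function is a uniform limit on $Y$ of $C^{1,1}$ functions satisfying \eqref{d2}.
\end{Proposition}

{\bf Proof.} Let $\kappa:=1/C\le1$. For $\nu\in\mathcal P(Y)$ with barycenter $\bar\nu$ and for $y\in\R^m$, put
\begin{equation}\label{E}
\begin{aligned}
E(y,\nu)&:=\int|a-y|^2\nu(da)+\kappa|\bar\nu-y|^2\\
&\phantom{:}=(1+\kappa)\int|a-y|^2\nu(da)-\frac\kappa2\iint|a-b|^2\nu(da)\nu(db).
\end{aligned}
\end{equation}
For $\alpha>0$ define
\begin{equation}\label{va}
v_\alpha(y):=\max_{\nu\in\mathcal P(Y)}\Big\{\int v\,d\nu-\frac1{2\alpha}E(y,\nu)\Big\}.
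\end{equation}
(This is the Lasry--Lions regularization with parameters $\alpha$ and $\alpha/(C+1)$, written in terms of measures. We prove directly the properties that we need.) We will show that $\tilde v=v_\alpha$ works for small $\alpha$.

{\em Step 1: regularity.} Let $\nu$ be a maximizer in \eqref{va} and let $x=\bar\nu$. Differentiating the objective along the segment from $\nu$ to any $\nu'\in\mathcal P(Y)$, we get
\begin{equation}\label{foc}
\int Q\,d(\nu'-\nu)\le0,\qquad Q(a):=v(a)-\frac{|a-y|^2}{2\alpha}-\frac\kappa\alpha\la x-y,a-y\ra.
\end{equation}
Let $\nu'$ be a maximizer for a point $y'$, with barycenter $x'$. Adding \eqref{foc} to the corresponding inequality for $y'$ gives
$$
\kappa|x-x'|^2\le(1+\kappa)\la y-y',x-x'\ra.
$$
Thus $x=x(y)$ does not depend on the maximizer, and it is Lipschitz in $y$. The function $v_\alpha(y)+\frac{1+\kappa}{2\alpha}|y|^2$ is a maximum of affine functions of $y$, and $\frac{1+\kappa}\alpha x(y)$ is a subgradient of it. A convex function with a continuous selection of subgradients is differentiable. Hence $v_\alpha\in C^{1,1}$.

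{\em Step 2: localization.} Let $y\in Y$ and $R:=\sqrt{2\alpha(\max v-\min v)}$. Comparison with the Dirac measure at $y$ gives $v_\alpha(y)\ge v(y)$ and $|x-y|^2\le E(y,\nu)\le R^2$. By \eqref{foc}, each point $a$ of the support of $\nu$ maximizes $Q$ on $Y$. The inequality $Q(a)\ge Q(y)$ yields $|a-y|^2\le R^2+2R|a-y|$, so that
\begin{equation}\label{supp}
|a-y|\le3R\qquad\forall a\in{\rm supp}\,\nu.
\end{equation}
Since $v(y)\le v_\alpha(y)\le\int v\,d\nu$, it follows that $v_\alpha\to v$ uniformly on $Y$ as $\alpha\downarrow0$. Fix $\alpha$ such that $|v_\alpha-v|\le\ve$ on $Y$ and $3R\le\min\{\ve,\delta\}$.

{\em Step 3: monotonicity.} Take $(y,u)\in Y\times U$ and a maximizer $\nu$ for $y$. Let $\nu_\tau$ be the image of $\nu$ under $\Phi^u_\tau$, and let $e(\tau):=E(\Phi^u_\tau y,\nu_\tau)$. By the second line of \eqref{E}, and then by \eqref{supp} and \eqref{three},
$$
\begin{aligned}
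e'(0)&=-2(1+\kappa)\int D_u(y,a)\,\nu(da)+\kappa\iint D_u(a,b)\,\nu(da)\nu(db)\\
&\le\big(2\kappa C-2(1+\kappa)\big)\int D_u(y,a)\,\nu(da)\le0.
\end{aligned}
$$
Due to (A1), $\nu_\tau\in\mathcal P(Y)$ for $\tau\ge0$. Using this measure in \eqref{va} at the point $\Phi^u_\tau y$, we obtain
$$
v_\alpha(\Phi^u_\tau y)-v_\alpha(y)\ge\int\big(v(\Phi^u_\tau a)-v(a)\big)\nu(da)-\frac{e(\tau)-e(0)}{2\alpha}.
$$
Divide by $\tau$ and let $\tau\downarrow0$. This gives $\nabla v_\alpha(y)f(y,u)\ge-\int\ell(a,u)\,\nu(da)$, and \eqref{supp} completes the proof.\hf

\bigskip

The last auxiliary result collects standard consequences of dynamic programming.

\begin{Lemma}\label{DP}
Let {\rm(A1)} and {\rm(A2)} hold.

{\rm(i)} The functions $V_T$ and $h_\lambda$ $(T,\lambda>0)$ are uniformly bounded and equicontinuous on $Y$.

{\rm(ii)} If $w$ is one of these functions, then a $(k-w)$-monotone function exists.

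{\rm(iii)} Every uniform limit of a sequence $V_{T_n}$ with $T_n\to\infty$, or $h_{\lambda_n}$ with $\lambda_n\to0$, is $0$-monotone.
\end{Lemma}

{\bf Proof.} The distance between two trajectories in $Y$ driven by the same control does not increase. Since $k$ is bounded and uniformly continuous, this proves (i).

Let $J_s:=sV_s$ and $J_0:=0$, so that $|J_s-J_{s'}|\le|s-s'|\max|k|$. Applying a constant control $u$ on $[0,\tau]$, we have
\begin{align}
J_{s+\tau}(y)&\le\int_0^\tau k(\Phi^u_ty,u)\,dt+J_s(\Phi^u_\tau y),\label{dp1}\\
h_\lambda(y)&\le\lambda\int_0^\tau e^{-\lambda t}k(\Phi^u_ty,u)\,dt+e^{-\lambda\tau}h_\lambda(\Phi^u_\tau y).\label{dp2}
\end{align}
Put $v:=\frac1T\int_0^TJ_s\,ds$. The average of the left side of \eqref{dp1} over $s\in[0,T]$ is $v(y)+\tau V_T(y)+O(\tau^2)$. That of the right side is $\tau k(y,u)+v(\Phi^u_\tau y)+o(\tau)$. Both remainders are uniform in $y$, so $v$ is $(k-V_T)$-monotone. Multiplying \eqref{dp2} by $e^{\lambda\tau}/\lambda$, we see in the same way that $h_\lambda/\lambda$ is $(k-h_\lambda)$-monotone. This proves (ii).

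For (iii), divide \eqref{dp1} by $s=T_n$, or take $\lambda=\lambda_n$ in \eqref{dp2}, and let $n\to\infty$.\hf

\bigskip

{\bf Proof of Theorem \ref{main}.} Let $w_n$ be a sequence as in Lemma \ref{DP}(iii), converging uniformly to $w$. By Proposition \ref{lower}, $d^*\le w$.

Take $\ve>0$ and fix $n$ with $|w_n-w|\le\ve$ on $Y$. Apply Proposition \ref{smooth} to $w$ and to a $(k-w_n)$-monotone function. As $k-w_n$ is uniformly continuous, we obtain $\psi,\eta\in C^{1,1}$ such that
$$
|\psi-w|\le\ve,\qquad\nabla\psi\,f\ge0,\qquad k-w_n+\nabla\eta\,f\ge-\ve\qquad\hbox{on }Y\times U.
$$
Hence, for all $y_0\in Y$ and $(y,u)\in Y\times U$,
$$
k(y,u)+\psi(y_0)-\psi(y)+\nabla\eta(y)f(y,u)\ge\psi(y_0)-3\ve\ge w(y_0)-4\ve.
$$
Thus $(w(y_0)-4\ve,\psi,\eta)$ is feasible at every $y_0$, and therefore $w=d^*$.

By Lemma \ref{DP}(i) and the Arzel\`a--Ascoli theorem, every sequence $V_{T_n}$ with $T_n\to\infty$, or $h_{\lambda_n}$ with $\lambda_n\to0$, has a uniformly convergent subsequence. We have shown that its limit is $d^*$. This proves (a), and the triplets just constructed prove (b).\hf

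\bigskip

Because the theorem holds for all continuous costs, it determines the limit of the convexified sets of occupational measures. Define the compact convex set
$$
W(y_0):=\Big\{\gamma\in W\ \Big|\ \int\psi(y)\,d\gamma\ge\psi(y_0)\hbox{ for all }\psi\in C^1\hbox{ satisfying \eqref{d2}}\Big\}.
$$
The outer estimate contained in the next statement is, in a different form, Proposition 2.3 of \cite{BG}.

\begin{Corollary}
Under {\rm(A1)--(A3)}, for every $y_0\in Y$, the closed convex hulls of $\Gamma_T(y_0)$ and $\Theta^\lambda(y_0)$ converge to $W(y_0)$ in the Hausdorff metric as $T\to\infty$ and $\lambda\downarrow0$. In particular,
$$
V(y_0)=h(y_0)=\min_{\gamma\in W(y_0)}\int k\,d\gamma.
$$
\end{Corollary}

{\bf Proof.} By compactness, it suffices to identify an arbitrary subsequential limit $\Gamma$ of these hulls. Such a limit is compact and convex. Every measure $\gamma$ in one of the hulls satisfies $\int\psi\,d\gamma\ge\psi(y_0)$ for $\psi$ as in \eqref{d2}. Also, $|\int\nabla\phi\,f\,d\gamma|$ is at most $2T^{-1}\max_Y|\phi|$ or $2\lambda\max_Y|\phi|$, respectively. Hence $\Gamma\subset W(y_0)$. By Theorem \ref{main} and by integration of \eqref{d1}, for every continuous $k$,
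$$
\min_{\gamma\in\Gamma}\int k\,d\gamma=d^*(y_0)\le\min_{\gamma\in W(y_0)}\int k\,d\gamma.
$$
The separation theorem now gives $W(y_0)\subset\Gamma$.\hf

\begin{Corollary}
Under {\rm(A1)--(A3)}, a point $z\in Y$ lies in the closure $A$ of the set reachable from $y_0\in Y$ if and only if $\psi(z)\ge\psi(y_0)$ for all $\psi\in C^{1,1}$ satisfying \eqref{d2}.
\end{Corollary}

{\bf Proof.} Necessity is clear. The set $A$ is invariant, so $v:=-{\rm dist}(\cdot,A)$ is $0$-monotone by (A2). If $z\notin A$, then $v(z)<v(y_0)$, and Proposition \ref{smooth} provides $\psi\in C^{1,1}$ satisfying \eqref{d2} with $\psi(z)<\psi(y_0)$.\hf

\begin{Remark}{\rm
In Theorem \ref{main} and its corollaries, (A3) can be replaced by the conclusion of Lemma \ref{L3}. We do not know whether the theorem holds for analytic systems that satisfy only \eqref{QRc}.
}\end{Remark}

\section{Sharpness of the Regularity Conditions}

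We first show that Theorem \ref{main} fails for smooth dynamics. In the system constructed below, the dual problem gives nothing beyond the trivial bound $\min k$ at the origin.

\begin{Theorem}\label{Cinf}
There are a $C^\infty$ vector field $g$ on $\R^4$, a compact convex set $Y\ni0$ with nonempty interior, and a linear cost $k(y)$ such that the system
$$
y'=g(y)+ue_4,\qquad u\in[-1,1],
$$
satisfies {\rm(A1)} and {\rm(A2)}, while
$$
V_T(0)=h_\lambda(0)=0\quad\forall\,T,\lambda>0,\qquad d^*(0)=\min_Yk=-1.
$$
\end{Theorem}

For this system, the limit $V$ exists by Proposition 3.3 of \cite{QR}. The functions $V_T$ share the Lipschitz constant of $k$, so the convergence is uniform and $V$ is Lipschitz.

The idea is to let the state move almost freely along the circular arcs of a planar sector. Distance from the vertex is then an obstruction to reachability, but a $C^1$ function that is constant on the arcs has zero gradient at the vertex and cannot detect it there.

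For $x\in\R^2$, let $r$ and $\theta$ be its polar coordinates and let $x^\perp:=(-x_2,x_1)$. On the sector $\Sigma:=\{x\,|\ |x_2|\le x_1\}$ we take $|\theta|\le\pi/4$.

\begin{Lemma}\label{G}
There is a Lipschitz map $G:\R^2\to\R^2$, positively homogeneous of degree one, such that $G(x)=-\theta x^\perp$ on $\Sigma$ and $\la G(x)-G(x'),x-x'\ra\le0$ for all $x,x'\in\R^2$.
\end{Lemma}

{\bf Proof.} Let $w$ be the $2\pi$-periodic Lipschitz function that equals $0$ on $[-\frac\pi4,\frac\pi4]$ and $\sqrt{24/5}\,\cos\big(\frac23(\theta-\pi)\big)$ on $[\frac\pi4,\frac{7\pi}4]$. Then
$$
\int_0^{2\pi}(w^2-w'^2)\,d\theta=\frac{24}5\cdot\frac{3\pi}4\Big(1-\frac49\Big)=2\pi.
$$
Hence $\beta(\theta):=\int_0^\theta(w^2-w'^2-1)$ is periodic and Lipschitz, and $\beta(\theta)=-\theta$ for $|\theta|\le\pi/4$. Put $G(x):=-w(\theta)^2x+\beta(\theta)x^\perp$ and $G(0):=0$. This map is Lipschitz, and it is smooth off the boundary of $\Sigma$. There, for $p=(p_1x+p_2x^\perp)/r$,
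$$
\la G'(x)p,p\ra=-w^2(p_1^2+p_2^2)-2ww'p_1p_2+\beta'p_2^2=-(wp_1+w'p_2)^2-p_2^2\le0.
$$
The required inequality follows by integration along segments and by continuity.\hf

\bigskip

{\bf Proof of Theorem \ref{Cinf}.} Let $L$ be a Lipschitz constant of $G$, and let $\varphi$ be a smooth probability density supported in the unit disc. For $s\ne0$ put
$$
G_s(x):=\int G(x-|s|q)\varphi(q)\,dq=|s|\,G_1(x/|s|).
$$
Then $|G_s-G|\le L|s|$, $|\partial_sG_s|\le L$ and $\la G_s'(x)p,p\ra\le0$ for all $p$.

Write $y=(x,z,s)\in\R^2\times\R\times\R$. With $\chi(s):=e^{-1/s^2}$ and $N:=5L$, define
$$
F(x,z,s):=\chi(s)\Big(G_s(x)+\frac\pi4\,{\rm sgn}(s)\,x^\perp+N|s|(e_1-x),\ \ N|s|(1-z)\Big)\in\R^2\times\R
$$
for $s\ne0$, and let $\chi$ and $F$ be zero for $s=0$. The derivatives of $G_1$ of each positive order are bounded. So, on bounded sets, every derivative of the expression in parentheses grows at most like a power of $1/|s|$. Therefore $F$ is of class $C^\infty$, and all its derivatives vanish at $s=0$. Our system is
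$$
(x,z)'=\ve F(x,z,s),\qquad s'=u-s,\qquad u\in[-1,1],
$$
with a small $\ve>0$ chosen in Step 1. We take
$$
X:=\{x\in\Sigma\,|\ r\le2\},\qquad Y:=X\times[0,1]\times[-1,1],\qquad k(y):=3x_1-z.
$$

{\em Step 1: {\rm(A2)} holds.} Let $O$ be an open ball containing $Y$. There is a constant $c$ such that $|\partial_sF|\le c\chi(s)|s|^{-3}$ on $O$ for $s\ne0$. At such points, the quadratic form of the Jacobian matrix of the system, evaluated at $(p,q)\in\R^3\times\R$, is at most
$$
-\ve N\chi(s)|s|\,|p|^2+\ve c\chi(s)|s|^{-3}|p|\,|q|-q^2.
$$
This is nonpositive if $\ve c^2\chi(s)|s|^{-7}\le4N$, which holds for all $s\ne0$ when $\ve$ is small enough. At $s=0$ the form equals $-q^2$. Integration along segments gives (A2).

{\em Step 2: {\rm(A1)} holds.} On $\Sigma$ we have
\begin{equation}\label{arc}
G(x)\pm\frac\pi4x^\perp=\Big(\pm\frac\pi4-\theta\Big)x^\perp.
\end{equation}
Let $x$ lie on one of the two sides of $X$ or on its arc, and let $n$ be the inner unit normal to that piece. Both vectors \eqref{arc} have nonnegative products with $n$, and $\la n,e_1-x\ra\ge1/\sqrt2$. Hence $\la n,x'\ra\ge\ve\chi(s)|s|(N/\sqrt2-L)\ge0$. The velocities $z'$ and $s'$ do not point outward at the endpoints of their intervals. Thus all velocities lie in the tangent cones of the convex set $Y$, and $Y$ is invariant by Nagumo's criterion.

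{\em Step 3: the optimal values.} Consider any trajectory starting at $0$, and put $b(t):=\ve N\chi(s(t))|s(t)|\ge0$. Then $z'=b(1-z)$. When $x\ne0$,
$$
r'\ge b\big(\cos\theta-r-\tfrac15\big)\ge b\big(\tfrac12-r\big).
$$
When $x=0$, the right derivative of $r$ is $|x'|\ge\frac45b$. Therefore $(2r-z)'\ge-b(2r-z)$ almost everywhere, and Gronwall's inequality gives
$$
z\le2r\le2\sqrt2\,x_1\le3x_1.
$$
So $k\ge0$ along the trajectory. The control $u\equiv0$ keeps the state at $0$, where $k=0$. Hence $V_T(0)=h_\lambda(0)=0$.

{\em Step 4: the dual value.} Let $\psi\in C^1$ satisfy \eqref{d2}. Choosing $u=s$, we get
\begin{equation}\label{psiF}
\nabla_{(x,z)}\psi(x,z,s)\,F(x,z,s)\ge0\qquad\hbox{on }Y.
\end{equation}
Divide by $\chi(s)$ and let $s\to0$ from each side. By \eqref{arc},
$$
\Big(\pm\frac\pi4-\theta\Big)\nabla_x\psi(x,z,0)\,x^\perp\ge0,
$$
so $\nabla_x\psi(x,z,0)\,x^\perp=0$ for $|\theta|<\pi/4$. Dividing by $r$ and letting $r\to0$ along two different rays, we conclude that $\nabla_x\psi(0,z,0)=0$ for all $z\in[0,1]$.

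Now take $x=0$ in \eqref{psiF} and divide by $\chi(s)|s|$:
$$
\nabla_x\psi(0,z,s)\big(G_1(0)+Ne_1\big)+N(1-z)\,\partial_z\psi(0,z,s)\ge0.
$$
Letting $s\to0$, we find that $\partial_z\psi(0,z,0)\ge0$ for $z\in[0,1)$. Thus $\psi(\bar y)\ge\psi(0)$ at the point $\bar y$ with $x=0$, $z=1$, $s=0$. This point is an equilibrium for $u=0$, and $k(\bar y)=-1=\min_Yk$. By \eqref{rest}, $d^*(0)=-1$.\hf

\bigskip

Next we show that $C^{1,1}$ cannot be replaced by $C^2$ in Theorem \ref{main}(b). The construction uses Whitney's idea of a function that is not constant on an arc of critical points \cite{Wh}. Whitney-type extensions were applied to products of orthogonal projections in \cite{KKM}.

\begin{Theorem}\label{C2}
For some $m$, there are a compact subset $U$ of the unit sphere of $\R^m$ and points $y_0,\bar y\in U$ with the following property. The system
$$
y'=\la y,u\ra u-y,\qquad u\in U,
$$
satisfies {\rm(A1)--(A3)} on the closed unit ball $Y$. For $k(y)=|y-\bar y|^2$ one has $d^*(y_0)>0$, but $\mu\le0$ for every triplet feasible at $y_0$ with $\psi\in C^2$.
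\end{Theorem}

{\bf Proof.} By Assouad's theorem \cite{As}, the interval $[0,1]$ with the metric $|s-t|^{1/2}$ has a bi-Lipschitz embedding into a Euclidean space. Mapping its image into a small spherical cap, we obtain a curve $\sigma$ on the unit sphere of some $\R^m$ and a constant $c\ge1$ such that
\begin{equation}\label{snow}
c^{-1}|s-t|\le|\sigma(s)-\sigma(t)|^2\le c|s-t|,\qquad|\sigma(s)+\sigma(t)|\ge1\qquad\forall s,t\in[0,1].
\end{equation}
Let $U:=\sigma([0,1])$, $y_0:=\sigma(0)$ and $\bar y:=\sigma(1)$. The function $f$ is polynomial, $f(0,u)=0$, and $D_u(a,b)=|a-b|^2-\la a-b,u\ra^2\ge0$. So (A1)--(A3) hold.

Define $q(\pm\sigma(s)):=s$. By \eqref{snow}, $|q(a)-q(b)|\le c|a-b|^2$ on the compact set $U\cup(-U)$. By the Whitney extension theorem (\cite{St}, Chapter VI, Theorem 4), a function with this property has a $C^{1,1}$ extension whose gradient vanishes on that set. Denote the extension by $q$ and a Lipschitz constant of its gradient by $\Lambda$.

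A trajectory starting at $y_0$ never reaches $0$. Along it, put $\omega:=y/|y|$ and $p:=\la\omega,u\ra$. Then
$$
(\ln|y|)'=-(1-p^2),\qquad|\omega'|=|p|\,|u-p\omega|\le\sqrt{1-p^2},
$$
$$
|\nabla q(\omega)|\le\Lambda\min\{|\omega-u|,|\omega+u|\}\le\Lambda\sqrt{2(1-p^2)}.
$$
Hence the function $q(y/|y|)+2\Lambda\ln|y|$ does not increase along the trajectory. It equals $0$ at $y_0$ and $1$ at $\bar y$, so a fixed neighborhood of $\bar y$ is unreachable from $y_0$. By Theorem \ref{main}, $d^*(y_0)=V(y_0)>0$.

Now let $\psi\in C^2$ satisfy \eqref{d2}. Take $u\in U$, $e\perp u$ and $0<r<1$. Since $f(ru+\tau e,u)=-\tau e$, using small $\tau$ of both signs gives $\nabla\psi(ru)e=0$. Letting $r\to1$, we see that $\nabla\psi(u)=\beta(u)u^T$ on $U$, where $\beta(u):=\nabla\psi(u)u$ is continuous. By Taylor's formula, as $b\to a$ in $U$,
$$
\begin{aligned}
\psi(b)-\psi(a)&=\tfrac12\big(\nabla\psi(a)+\nabla\psi(b)\big)(b-a)+o(|b-a|^2)\\
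&=\tfrac14\big(\beta(b)-\beta(a)\big)|b-a|^2+o(|b-a|^2)=o(|b-a|^2).
\end{aligned}
$$
By \eqref{snow}, the derivative of $\psi\circ\sigma$ is zero everywhere on $[0,1]$. Thus $\psi(\bar y)=\psi(y_0)$. Since $f(\bar y,\bar y)=0$, \eqref{rest} gives $\mu\le k(\bar y)=0$.\hf

\section{Two Examples}

In both examples $Y=[-1,1]^2$.

{\bf Example 1.} Consider
$$
y_1'=-uy_1,\qquad y_2'=-y_2,\qquad u\in[0,1],\qquad k=y_1.
$$
Assumptions (A1)--(A3) hold, and so $d^*(y)=V(y)=\min\{y_1,0\}$. This function is not differentiable.

The duality gap is infinite if the second coordinate $y_{02}$ of $y_0$ is not zero. Indeed, the test function $y_2^2$ shows that every $\gamma\in W$ is concentrated on $\{y_2=0\}$. Then \eqref{primal} with $\phi=\arctan(ny_2)$ reads
$$
\arctan(ny_{02})=\int\frac{ny_2}{1+n^2y_2^2}\,d\xi.
$$
As $n\to\infty$, the right side tends to $0$ by dominated convergence, while the left side does not. Hence $k^*(y_0)=+\infty$. Theorem \ref{main} thus applies in situations where neither differentiability of the limit nor strong duality is available.

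The example also shows that one cannot take $\ve=0$ in Theorem \ref{main}(b). If $(0,\psi,\eta)$ were feasible at $y_0=0$, then \eqref{d1} with $u=0$ and $y_2=0$ would give $\psi(y_1,0)-\psi(0)\le y_1$ for $|y_1|\le1$. This forces $\partial_1\psi(0)=1$, whereas \eqref{d2} gives $\partial_1\psi(y_1,0)\le0$ for $y_1>0$.

{\bf Example 2.} The Euclidean norm in (A2) cannot be replaced by an arbitrary norm. The reason is the known fact that a stable switched linear system may have no $C^1$ Lyapunov function (see \cite{MCS}, Section 2). Let the control select one of the four linear vector fields
$$
(\pm y_2-y_1,\,0),\qquad(0,\,\pm y_1-y_2),
$$
and let $k=-y_1$. The system is nonexpansive in the norm $\|y\|_\infty=\max\{|y_1|,|y_2|\}$, and this norm does not increase along trajectories. One can bring $|y_2|$ arbitrarily close to $\|y_0\|_\infty$ and then make $y_1$ converge to $|y_2|$. Hence $V(y_0)=h(y_0)=-\|y_0\|_\infty$.

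If $\psi\in C^1$ satisfies \eqref{d2}, then $\partial_1\psi=0$ for $|y_1|<|y_2|$ and $\partial_2\psi=0$ for $|y_2|<|y_1|$. By continuity, $\nabla\psi=0$ on both diagonals of $Y$. So $\psi$ is constant on the diagonals, and then on all of $Y$. Applying \eqref{rest} at the equilibrium $(1,1)$, we obtain $d^*\equiv-1$. Thus $d^*<V$ at every interior point of $Y$.

\end{document}
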